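# The Eigenvector Entropy Cost of Heavy Tails in Log-Concave Matrix Ensembles

Claude

*Autonomous unpublished manuscript*

## Abstract

Heavy-tailed spectra in trained neural networks have been attributed in part to reduced eigenvector entropy, and modeled by the high-temperature Marchenko–Pastur (HTMP) law. We ask how much entropy must be lost. We consider $d\times m$ random matrices with $m/d\to\gamma\in(0,1)$ whose log-singular values converge in distribution and in mean. The loss, or *deficit*, is the relative entropy of the singular vectors from the uniform law. For ensembles with finite variance and entropy, we bound a weighted sum of the deficit and the distance from Gaussianity from below, in terms of the limiting spectrum. Wishart ensembles with population covariance attain this bound. For log-concave ensembles, every limiting spectrum with unbounded support forces a deficit of order at least $m^2$. Conversely, we construct log-concave ensembles with deficit $O(m^2)$ whose limiting spectrum is exactly $\mathbf{HTMP}_{\gamma,\kappa}$. The least deficit among log-concave ensembles with this spectrum, divided by $m^2$, is $c_\gamma/\kappa+O(1)$ as $\kappa\to0$, where $c_\gamma=-1-\gamma^{-1}\log(1-\gamma)$.

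## 1. Introduction

The weight matrices of well-trained networks often have spectra that extend far beyond the Marchenko–Pastur (MP) bulk (Martin & Mahoney, 2021). Hodgkinson, Wang & Mahoney (2025), henceforth HWM, propose three causes: correlations in the data, low training temperature, and reduced eigenvector entropy. They model the last by confining the eigenvectors to a structured class. A variational approximation then leads to the law $\mathbf{HTMP}_{\gamma,\kappa}$, where smaller $\kappa$ represents more structure. This law has since been fitted to large vision and language models (Wilson et al., 2026).

That argument runs from structure to spectrum, and it measures structure by counting eigenvalue repulsions. It leaves open whether any reduction in eigenvector entropy is necessary, and whether a much smaller reduction would suffice. Some assumption is needed to make these questions meaningful, because a random rotation restores all eigenvector entropy without changing the spectrum. We therefore either charge for non-Gaussianity or require the law of the weights to be log-concave.

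Our contributions concern rectangular matrices whose spectra converge in the sense of Section 3.

- **A Sharp Trade-Off.** For ensembles with finite variance and entropy, the spread of the limiting spectrum is bounded in terms of the eigenvector entropy deficit and the non-Gaussianity. The constants are explicit, and Wishart ensembles with population covariance attain equality.
- **Necessity under Convexity.** A log-concave ensemble with deficit $o(m^2)$ has a limiting spectrum with bounded support. For a convex loss and a Gaussian prior, lowering the temperature therefore cannot replace a loss of eigenvector entropy.
- **The Cost of HTMP.** Every HTMP law is the limiting spectrum of a log-concave ensemble with deficit $O(m^2)$. As $\kappa\to0$, our construction matches the lower bound $c_\gamma m^2/\kappa$ up to $O(m^2)$.

Section 2 reviews earlier work and Section 3 gives the framework. The general results are stated in Section 4 and applied to HTMP in Section 5. Section 6 concludes. All proofs are in the appendices.

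## 2. Heavy Tails and Eigenvector Entropy

The HTMP law arises from beta-Laguerre ensembles whose Dyson index is of order $1/m$ (Allez et al., 2013; Trinh & Trinh, 2021). Its support is all of $[0,\infty)$, and its reciprocal has a power-law tail. HWM use the first for weights and the second for features. Non-uniform singular vectors have also been observed in trained networks (Thamm et al., 2022). We know of no earlier lower bound on the non-uniformity that a given spectrum requires.

**Related approaches.** Three lines of work are close to ours.

- **Log-Concave Random Matrices.** Independent isotropic log-concave columns give the MP law (Pajor & Pastur, 2009). Uniform matrices in Schatten balls have compactly supported limits (Kabluchko et al., 2020). We assume no independence, isotropy or rotational invariance.
- **Determinant Inequalities.** Flanders (1962) showed that a linear space of $d\times m$ matrices of rank at most $r$, with $d\ge m$, has dimension at most $rd$. This is $r(m-r)$ less than the dimension of the set of all such matrices, and our trade-off is an entropic counterpart of that gap. Symmetrization along rows is used by Paouris & Pivovarov (2012) and Haddad (2023), and for sharp volume bounds under determinant constraints in arXiv:2612.31270. Lemma A.1 adapts this method to Gaussian laws.
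- **Entropy and Convexity.** The slicing theorem of Klartag & Lehec (2025), which builds on work of Guan, bounds the non-Gaussianity of log-concave laws. This entropic reading is due to Bobkov & Madiman (2011). Splitting a measure into simpler parts at a small entropy cost is the theme of Eldan (2020). Our construction uses a multiplicative version of that idea.

Table 1 and the following statement summarize what we obtain for HTMP.

| Class of ensembles | Least deficit, divided by $m^2$ |
|---|---|
| Unrestricted | $0$ |
| Negentropy at most $jm^2$ | at least $c_\gamma/\kappa-\gamma j/(1-\gamma)-O(1)$ |
| Gaussian | at least $c_\gamma/(2\kappa)$, for every $\kappa$ |
| **Log-concave** | positive and finite for every $\kappa$, and equal to $c_\gamma/\kappa+O(1)$ |

*Table 1. The cost of the spectrum $\mathbf{HTMP}_{\gamma,\kappa}$. The $O(1)$ terms refer to $\kappa\to0$ with $\gamma$ fixed.*

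> **Metatheorem** (Theorem 5.1). Among log-concave ensembles, a loss of order $m^2$ nats of eigenvector entropy is necessary and sufficient for an HTMP spectrum. For small $\kappa$, the least loss is asymptotically proportional to $1/\kappa$.

## 3. Modeling Framework

### 3.1. Entropic Setup

Fix $d=d(m)>m$ with $m/d\to\gamma\in(0,1)$. An *ensemble* is a random $W\in\mathbb R^{d\times m}$ with a density, finite second moments and finite differential entropy $h(W)$. We suppress the dependence on $m$.

Let $\overline W=O_1WO_2$, where $O_1,O_2$ are independent Haar orthogonal matrices. Let $Z_W$ be the Gaussian matrix with the same mean and covariance as $W$, viewed as a vector in $\mathbb R^{dm}$. The *eigenvector entropy deficit* and the *negentropy* are
$$
\Delta(W)=d_{\rm KL}(W\Vert\overline W)=h(\overline W)-h(W),\qquad
\mathcal J(W)=d_{\rm KL}(W\Vert Z_W)=h(Z_W)-h(W).
$$
The matrices $W$ and $\overline W$ have the same singular values. By the chain rule, $\Delta$ is the mean divergence from uniformity of the singular vectors, left and right together, given the singular values. Confining the singular vectors to a lower-dimensional set would make this divergence infinite.

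In the training model of HWM, a loss $\mathcal L$, prior $\pi$ and temperature $\tau$ produce a density proportional to $e^{-\mathcal L/\tau}\pi$. If $\mathcal L$ is convex and $\pi$ is Gaussian, this density and its marginals are log-concave at every temperature. Examples are last-layer training with fixed features, and each layer of a linearized network, under squared or cross-entropy loss. With squared loss, these laws are Gaussian.

### 3.2. Spectra and Their Cost

Let $\sigma_1\ge\dots\ge\sigma_m$ be the singular values of $W$. Let $\mu$ be a law on $(0,\infty)$ with $\int|\log x|\,d\mu<\infty$, and let $\sigma(u)$, $0<u<1$, be the decreasing quantile function of $\sqrt x$ under $\mu$. We say that $W$ *has spectrum* $\mu$ if
$$
\mathbb E\int_0^1\big|\log\sigma_{\lceil um\rceil}-\log\sigma(u)\big|\,du\to0. \tag{1}
$$
Equivalently, the empirical spectral distribution of $W^\top W$ converges weakly in probability to $\mu$, and $\log x$ is uniformly integrable under its mean. Power-law tails of any exponent are allowed.

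The *spread* and the *log-concave cost* of $\mu$ are
$$
\mathcal S(\mu)=\frac12\iint\log\frac{|x-x'|}{\sqrt{xx'}}\,d\mu(x)\,d\mu(x'),\qquad
D(\mu)=\inf\ \liminf_{m\to\infty}\frac{\Delta(W)}{m^2}.
$$
The infimum runs over sequences of log-concave ensembles with spectrum $\mu$. Both quantities are unchanged by rescaling, and $\mathcal S$ is also unchanged by $x\mapsto1/x$.

## 4. The Cost of Heavy-Tailed Spectra

### 4.1. A Sharp Trade-Off

For $y\in[\gamma,1]$, define
$$
s(y)=\frac12\int_0^1u\log\frac{yu}{1-yu}\,du,\qquad
j_\gamma(y)=\frac1{2\gamma}\int_0^1\Big[\gamma u\log\frac\gamma y+(1-\gamma u)\log\frac{1-\gamma u}{1-yu}\Big]du .
$$
The second integrand is a binary relative entropy, so $j_\gamma\ge0$. Also $s(1)=1/4$.

For an integer $n\in[m,d]$, let $G_n\in\mathbb R^{d\times m}$ have density proportional to
$$
\det(W^\top W)^{-(d-n)/2}e^{-\|W\|_F^2/2}.
$$
Then $G_n^\top G_n$ is Wishart with $n$ degrees of freedom, and $G=G_d$ is standard Gaussian.

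**Theorem 4.1 (Trade-off).**

**(a)** *Let $W$ have spectrum $\mu$. Suppose that $\Delta(W)/m^2\to\delta$ and $\mathcal J(W)/m^2\to j$ along a subsequence, with both limits finite. Then, for every $y\in(\gamma,1]$,*
$$
\delta+\frac{\gamma}{y-\gamma}\big(j-j_\gamma(y)\big)\ \ge\ \mathcal S(\mu)-s(y). \tag{2}
$$

**(b)** *Let $m/n\to y\in[\gamma,1)$. Let $\Sigma$ be deterministic and positive definite, with eigenvalues converging to a law $\nu$ in the sense of (1). Then $W=n^{-1/2}G_n\Sigma^{1/2}$ has spectrum $\mu=\mathbf{MP}_y\boxtimes\nu$, with $j=j_\gamma(y)$ and $\delta=\mathcal S(\mu)-s(y)$.*

Part (b) gives equality in (2) for every $y\in(\gamma,1)$ and every such $\nu$. In these examples, $(W^\top W)^{-1}$ follows the Master Model of HWM with a flat prior.

**Corollary 4.2.** *Gaussian ensembles with spectrum $\mu$, with arbitrary mean and covariance, satisfy*
$$
\liminf\Delta(W)/m^2\ge\mathcal S(\mu)-s(\gamma).
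$$
*Moreover, there is a universal constant $C_0$ such that every $\mu$ satisfies*
$$
D(\mu)\ \ge\ \mathcal S(\mu)-\frac14-\frac{C_0}{1-\gamma}.
$$

In particular, no Gaussian ensemble produces $\mathbf{MP}_\gamma\boxtimes\nu$ at a lower asymptotic cost than the population covariance model $d^{-1/2}G\Sigma^{1/2}$.

### 4.2. Tail Behavior

The log-concave bound above is informative when the spread is large. The next result detects an unbounded tail however little mass it carries.

**Theorem 4.3 (Unbounded tails have positive cost).** *If $D(\mu)=0$, then $\mu$ has bounded support, and*
$$
\sqrt{\max\operatorname{supp}\mu}\ \le\ 4\int\sqrt x\,d\mu(x).
$$

### 4.3. A Matching Construction

Call $\mu$ *$K$-regular* if $\log x$ has a bounded density under $\mu$, and the function
$$
\Psi(u)=\int\log|e^u-x|\,d\mu(x)
$$
is $C^2$ with $|\Psi'|,|\Psi''|\le K$ on $\mathbb R$.

**Theorem 4.4 (Realization).** *If $\mu$ is $K$-regular, there are log-concave ensembles with spectrum $\mu$ such that*
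$$
\limsup\Delta(W)/m^2\le\mathcal S(\mu)+C(\gamma,K).
$$

Thus $D(\mu)$ and $\mathcal S(\mu)$ differ by at most a constant depending on $\gamma$ and $K$. The ensembles have densities on $\mathbb R^{d\times m}$, so no degrees of freedom are removed. Their convex potentials are designed from $\mu$ and are not derived from a dataset.

## 5. Application to the HTMP Law

**Theorem 5.1 (Cost of HTMP).** *Fix $\gamma\in(0,1)$ and set $c_\gamma=-1-\gamma^{-1}\log(1-\gamma)$. Let $\mu$ be $\mathbf{HTMP}_{\gamma,\kappa}$ or its image under $x\mapsto1/x$.*

**(a)** *For every $\kappa\in(0,\infty)$, we have $0<D(\mu)<\infty$.*

**(b)** *As $\kappa\to0$,*
$$
D(\mu)=\frac{c_\gamma}{\kappa}+O(1).
$$

**(c)** *For every $\kappa$, Gaussian ensembles with spectrum $\mu$ satisfy $\liminf\Delta(W)/m^2\ge c_\gamma/(2\kappa)$.*

**(d)** *All ensembles as in Theorem 4.1(a) satisfy $\delta+\frac{\gamma}{1-\gamma}j\ge c_\gamma/\kappa-O(1)$ as $\kappa\to0$.*

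*The implied constants depend only on $\gamma$.*

Part (b) supports the reading of $\kappa$ as an eigenvector entropy parameter, without a variational approximation. Part (c) is explicit at fitted values. For the heavy-tailed phase, HWM report $\gamma=0.3255$ and $\kappa=1.9$. A Gaussian posterior with this limiting spectrum must have a deficit of at least $0.055\,m^2$ nats for large $m$.

## 6. Conclusions

For log-concave weights, reduced eigenvector entropy is necessary for a limiting spectrum with unbounded support. A finite reduction per matrix entry suffices for HTMP, and we have determined the least reduction to leading order as $\kappa\to0$. Without convexity, non-Gaussianity can replace eigenvector entropy at the rate given by Theorem 4.1.

We have not determined the constant term in Theorem 5.1(b), or the order of $D(\mathbf{HTMP}_{\gamma,\kappa})$ as $\kappa\to\infty$. Square matrices are not covered.

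## Appendix A. Determinants and Entropy

In this section, we prove the finite-dimensional inequality behind Theorem 4.1. Write
$$
L(W)=\sum_i\log\sigma_i,\qquad S(W)=\sum_{i<k}\log\Big(\frac{\sigma_i}{\sigma_k}-\frac{\sigma_k}{\sigma_i}\Big).
$$
The image of Lebesgue measure under the ordered singular values is $c_{d,m}e^{S+(d-1)L}\,d\sigma$, where
$$
c_{d,m}=\frac{2^m\pi^{m(d+m)/2}}{\Gamma_m(d/2)\Gamma_m(m/2)}
$$
and $\Gamma_m$ is the multivariate gamma function (Muirhead, 1982, Chapters 2–3). Define
$$
F(W)=h(W)-d\,\mathbb EL(W)-\log c_{d,m}.
$$
Both $F$ and $\mathcal J$ are unchanged by $W\mapsto WA$ for deterministic invertible $A$. The change of variables gives
$$
\Delta(W)=F(\overline W)-F(W),\qquad F(\overline W)=\mathbb ES(W)+h(\log\sigma_1,\dots,\log\sigma_m). \tag{A.1}
$$
We also write $\hat G=G/\sqrt d$. Recall that $\mathbb E\|\hat G\|_{\rm op}\le2$ and $\mathbb P(\|\hat G\|_{\rm op}>3)\to0$.

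**Lemma A.1.** *Let $Z$ be a Gaussian ensemble with $h(Z)=h(G)$. Then, for all $t>0$,*
$$
\mathbb P(\det Z^\top Z\le t)\le\mathbb P(\det G^\top G\le t).
$$

*Proof.* Consider all Gaussian laws with entropy $h(G)$, second moment at most $\mathbb E\|Z\|_F^2$, and probability of the displayed event at least that of $Z$. Their covariances have fixed determinant and bounded trace, so the family is compact. Choose a member $Z'$ with least second moment. Every fixed left and right rotation of $Z'$ is also a minimizer.

As a function of one row or one column $r$, the Gram determinant is a constant plus a positive semidefinite quadratic form. Its sublevel sets are therefore symmetric and convex. Anderson's inequality (1955) says that centering a Gaussian does not decrease the probability of such a set.

Replace $r$ by $r-\mathbb E[r\mid\text{other entries}]$. This affine shear preserves Gaussianity and entropy. By Anderson's inequality, applied conditionally, it does not decrease the probability of the event. It strictly decreases the second moment unless the conditional mean vanishes.

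Minimality now shows that the entries of $Z'$ are centered and pairwise uncorrelated. The same holds after rotating two rows, or two columns, by $\pi/4$, which forces all variances to be equal. The entropy constraint gives $Z'\overset d=G$. ∎

**Proposition A.2.** *For every ensemble $W$ and every integer $m\le n<d$,*
$$
F(W)-\frac n{d-n}\mathcal J(W)\ \le\ F(G_n)-\frac n{d-n}\mathcal J(G_n).
$$

*Proof.* Put $p=d-n$. Let $Z$ be Gaussian with mean $\mathbb EW$ and covariance $\frac dn\operatorname{Cov}(W)$. Then
$$
h(Z)=h(W)+\mathcal J(W)+\tfrac{dm}2\log\tfrac dn,\qquad d_{\rm KL}(W\Vert Z)=h(Z)-h(W)-\tfrac{mp}2.
$$
The Donsker–Varadhan inequality and Lemma A.1, after rescaling, give
$$
\begin{aligned}
-p\,\mathbb EL(W)&\le d_{\rm KL}(W\Vert Z)+\log\mathbb Ee^{-pL(Z)}\\
&\le d_{\rm KL}(W\Vert Z)+\log\mathbb Ee^{-pL(G)}-\tfrac pd\big(h(Z)-h(G)\big).
\end{aligned}
$$
The last expectation is finite because $n\ge m$. In particular, $\mathbb EL(W)$ is finite.

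Multiplying by $d/p$ bounds $F(W)-\frac np\mathcal J(W)$ by a number independent of $W$. For $W=G_n$, the mean is zero and the covariance is $\frac ndI$, so $Z=G$. Since $G_n$ is the tilt of $G$ by $e^{-pL}$, both inequalities are then equalities. ∎

**Lemma A.3.** *If $m/n\to y\in[\gamma,1]$, then $F(G_n)/m^2\to s(y)$ and $\mathcal J(G_n)/m^2\to j_\gamma(y)$.*

*Proof.* For $0\le i<m$, put $n_i=(n-i)/2$, and define $m_i,d_i$ likewise. Let $\psi=\Gamma'/\Gamma$. The normalizing constant of $G_n$ is $\pi^{dm/2}2^{nm/2}\Gamma_m(n/2)/\Gamma_m(d/2)$. Also $\mathbb E\|G_n\|_F^2=nm$ and $\mathbb EL(G_n)=\frac12\sum_i(\log2+\psi(n_i))$. Therefore
$$
\begin{aligned}
F(G_n)&=\sum_i\Big[\log\Gamma(n_i)+\log\Gamma(m_i)+\tfrac n2(1-\psi(n_i))\Big]-m\log(2\sqrt\pi),\\
\mathcal J(G_n)&=\sum_i\Big[\log\Gamma(d_i)-\log\Gamma(n_i)+\tfrac{d-n}2(1-\psi(n_i))+\tfrac d2\log\tfrac nd\Big].
\end{aligned}
$$
By Stirling's formula, up to errors $O(m\log m)$, these equal
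$$
\sum_i\Big[m_i\log m_i-\tfrac i2\log n_i\Big]\quad\text{and}\quad\sum_i\Big[d_i\log\frac{d_i}{n_i}+\tfrac d2\log\tfrac nd\Big].
$$
Passing to Riemann integrals gives the two limits. ∎

## Appendix B. Proof of the Trade-Off

### B.1. Passing to the Limiting Spectrum

**Lemma B.1.** *If $W$ has spectrum $\mu$, then $\limsup F(\overline W)/m^2\le\mathcal S(\mu)$.*

*Proof.* The entropy term in (A.1) is at most $\sum_i\log(2e\,\mathbb E|\log\sigma_i|)$. By concavity and (1), this is at most $O(m)$. Each term of $S$ is at most $|\log\sigma_i|+|\log\sigma_k|$. Write $S/m^2$ as an integral over pairs of quantiles, and apply Fatou's lemma with this uniformly integrable upper bound. ∎

The reverse inequality can fail, since convergence of the spectrum does not control small gaps between singular values. We handle this by adding noise. Put
$$
\omega(t)=\int_0^1\log\big(1+t/\sigma(u)\big)\,du,
$$
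which tends to zero as $t\to0$.

**Lemma B.2.** *If $W$ has spectrum $\mu$ and $\hat G$ is independent of $W$, then for every $t>0$,*
$$
\liminf m^{-2}\big[\Delta(W)+F(W+t\hat G)\big]\ge\mathcal S(\mu)-\omega(2t)/\gamma .
$$

*Proof.* Fix $\eta>0$. Form $Y$ from $\overline W$ by keeping the singular vectors and replacing $\sigma_i$ by
$$
\sigma_i'=\sigma_i+\eta(m+1-i+\xi_i)/m,
$$
where the $\xi_i$ are independent and uniform on $[0,1/2]$. Then $Y$ is rotationally invariant and $h(\sigma')\ge m\log(\eta/2m)$. For $i<k$, we have $\sigma_i'-\sigma_k'\ge\eta(k-i)/2m$. The difference $E=Y-\overline W$ satisfies $\|E\|_F^2\le4\eta^2m$.

Let $\hat G'$ be another independent copy of $\hat G$. Data processing, and subadditivity of mutual information over independent channels, give
$$
I(Y;Y+t\hat G+\epsilon\hat G')\le I(\overline W;\overline W+t\hat G)+I(E;E+\epsilon\hat G').
$$
The last term is at most $2dm\eta^2/\epsilon^2$, by the Gaussian channel capacity bound. The left side is at least $h(Y)-h(t\hat G)-dm\epsilon^2/(2t^2)$. Taking $\epsilon^2=2\eta t$ yields
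$$
h(\overline W+t\hat G)\ge h(Y)-2dm\eta/t .
$$
Data processing also gives $\Delta(W)\ge h(\overline W+t\hat G)-h(W+t\hat G)$. Moreover,
$$
h(Y)=\log c_{d,m}+h(\sigma')+\mathbb ES(Y)+(d-1)\mathbb EL(Y),
$$
and $\mathbb EL(Y)=O(m)$. Combining these facts,
$$
\Delta(W)+F(W+t\hat G)\ge\mathbb ES(Y)-d\,\mathbb E\big[L(W+t\hat G)-L(Y)\big]-\frac{2dm\eta}t-O(m\log m). \tag{B.1}
$$

The $(i,k)$ term of $S(Y)$ is at least $\log(\eta(k-i)/2m)-\log(\sigma_k+2\eta)$, which is uniformly integrable over pairs of quantiles. The quantiles of $Y$ converge to $\sigma_\eta(u)=\sigma(u)+\eta(1-u)$. For $u<v$, we have $\sigma_\eta(u)^2-\sigma_\eta(v)^2\ge\sigma(u)^2-\sigma(v)^2$. Fatou's lemma therefore gives
$$
\liminf\mathbb ES(Y)/m^2\ge\mathcal S(\mu)-\omega(\eta).
$$
By Weyl's and Jensen's inequalities,
$$
\mathbb E\big[L(W+t\hat G)-L(Y)\big]\le\mathbb E\sum_i\log(1+2t/\sigma_i')\le m\big(\omega(2t)+o(1)\big).
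$$
The last step uses dominated convergence, since $\sigma'_{\lceil um\rceil}\ge\eta(1-u)$. Substitute both estimates into (B.1) and let $\eta\to0$. ∎

### B.2. Proof of Theorem 4.1

For (a), choose $m\le n<d$ with $m/n\to y$. Data processing gives $\mathcal J(W+t\hat G)\le\mathcal J(W)$. By Proposition A.2 and Lemma A.3, along the given subsequence,
$$
\limsup F(W+t\hat G)/m^2\le s(y)+\tfrac\gamma{y-\gamma}\big(j-j_\gamma(y)\big).
$$
Apply Lemma B.2 and let $t\to0$.

For (b), weak convergence to $\mathbf{MP}_y\boxtimes\nu$ is the Marchenko–Pastur theorem with population covariance (Silverstein, 1995). Since $y<1$, the matrix $G_n^\top G_n/n$ and its inverse have bounded expected normalized traces for large $m$. Weyl's product inequality gives
$$
\#\{i:\sigma_i(AB)>t^2\}\le\#\{i:\sigma_i(A)>t\}+\#\{i:\sigma_i(B)>t\}.
$$
Apply it to $A=(G_n^\top G_n/n)^{1/2}$ and $B=\Sigma^{1/2}$, and to their inverses. This proves uniform integrability of the logarithm, and hence (1).

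By invariance, $\mathcal J(W)=\mathcal J(G_n)$ and $F(W)=F(G_n)$. Thus $j=j_\gamma(y)$. By (A.1) and Lemma B.1,
$$
\limsup\Delta(W)/m^2\le\mathcal S(\mu)-s(y).
$$
Part (a) gives the reverse inequality for every subsequential limit. When $y=\gamma$, we have $j=0$, and we let the parameter in (2) decrease to $\gamma$, using $j_\gamma\ge0$. ∎

### B.3. Proof of Corollary 4.2

For Gaussian ensembles, put $j=0$ in (2), discard the term involving $j_\gamma(y)\ge0$, and let $y\downarrow\gamma$.

For the second claim, we use the slicing theorem (Klartag & Lehec, 2025) in its standard equivalent form for densities. It states that every log-concave density $q$ on $\mathbb R^N$ satisfies
$$
\|q\|_\infty\sqrt{\det\operatorname{Cov}(q)}\le C^N,
$$
with $C$ universal. Since $h(q)\ge-\log\|q\|_\infty$, log-concave ensembles have $\mathcal J(W)\le C_0dm$. Hence $j\le C_0/\gamma$, and we take $y=1$ in (2). ∎

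## Appendix C. Proof of Theorem 4.3

The rotation average $\overline W$ is a mixture of log-concave laws. We show that its failure to be log-concave bounds the deficit from below, and then detect that failure from the spectrum.

### C.1. Curvature along the Heat Flow

Let $W$ be log-concave, $W_t=W+\sqrt t\,\hat G$, and $Y=O_1W_tO_2$. Write $q_O$ for the density of $Y$ given $O=(O_1,O_2)$. It is smooth and log-concave. Let $\bar q$ be the density of $Y$, and put
$$
C_t(Y)=\operatorname{Cov}\big(\nabla\log q_O(Y)\mid Y\big).
$$
Differentiating the mixture gives
$$
\nabla\log\bar q=\mathbb E[\nabla\log q_O\mid Y],\qquad
\nabla^2\log\bar q=\mathbb E[\nabla^2\log q_O\mid Y]+C_t\preceq C_t. \tag{C.1}
$$
By the first identity, the Fisher information of $W_t$ exceeds that of $Y$ by $\mathbb E\operatorname{tr}C_t$. De Bruijn's identity and $0\le\Delta(W_t)\le\Delta(W)$ then imply
$$
\Delta(W)\ge\frac1{2d}\int_0^{t_0}\mathbb E\operatorname{tr}C_t\,dt\qquad\text{for all }t_0>0. \tag{C.2}
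$$

### C.2. Spectral Test Functions

Let $x_R=x/(1+x/R)$. Fix an integer $r\ge1$ and numbers $R'\ge R>0$, and put
$$
\alpha(x)=(x_{R'})^{(r+1)/2},\quad\beta(x)=x_R,\qquad a(\sigma)=\frac{\alpha(\sigma^2)}\sigma,\quad b(\sigma)=\frac{\beta(\sigma^2)}\sigma.
$$
The functions $a,b$ are bounded and Lipschitz, and they vanish at zero. The ratio $a/b$ is nondecreasing. For a law $\nu$ on $[0,\infty)$, define
$$
\mathcal A_\nu(\alpha)=\int\frac{\alpha(x)}{\sqrt x}\,d\nu,\qquad
\mathcal B_\nu(\alpha)=\Big(\frac1\gamma-1\Big)\int\frac{\alpha(x)}x\,d\nu+\iint\frac{\alpha(x)-\alpha(x')}{x-x'}\,d\nu\,d\nu,
$$
using the derivative on the diagonal, and likewise for $\beta$. All integrands are bounded and continuous. Hence
$$
\mathcal E(\nu)=\mathcal A_\nu(\alpha)\mathcal B_\nu(\beta)-\mathcal A_\nu(\beta)\mathcal B_\nu(\alpha)
$$
is bounded and weakly continuous.

**Lemma C.1.** *If $\mathcal E(\mu)>0$, then $D(\mu)>0$.*

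*Proof.* Let $W$ be log-concave with spectrum $\mu$, and write $Y=\sum_i\sigma_iu_iv_i^\top$. By invariance, $\nabla\log\bar q=\sum_i\varphi_iu_iv_i^\top$ for some scalars $\varphi_i$.

The directions $(u_iv_k^\top+u_kv_i^\top)/\sqrt2$, $i<k$, are orthonormal. A step $\epsilon$ in one of them moves $\sigma_i$ and $\sigma_k$ by $\pm\epsilon^2/(2(\sigma_i-\sigma_k))$, to second order. The second derivative of $\log\bar q$ in that direction is therefore $(\varphi_i-\varphi_k)/(\sigma_i-\sigma_k)$.

Write $a_i=a(\sigma_i)$ and $b_i=b(\sigma_i)$. The weights $(\sigma_i-\sigma_k)(a_ib_k-a_kb_i)$ lie in $[0,P]$, where $P=\|\alpha\|_\infty\|b\|_\infty$. By (C.1) and $C_t\succeq0$,
$$
P\operatorname{tr}C_t\ge\sum_{i<k}(a_ib_k-a_kb_i)(\varphi_i-\varphi_k)=\langle\nabla\log\bar q,T\rangle .
$$
Here $T=(\sum_kb_k)T_a-(\sum_ka_k)T_b$, with $T_a(Y)=\sum_ia_iu_iv_i^\top$ and $T_b$ defined likewise. The field $T$ is bounded and Lipschitz, so the right side has expectation $-\mathbb E\operatorname{div}T$.

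At matrices with distinct positive singular values, the divergence is (Candès et al., 2013)
$$
\operatorname{div}T_a=\sum_ia'(\sigma_i)+(d-m)\sum_i\frac{a_i}{\sigma_i}+\sum_{i\ne k}\frac{\sigma_ia_i-\sigma_ka_k}{\sigma_i^2-\sigma_k^2}.
$$
Uniformly in $Y$, this is $m^2(\mathcal B_{\mu_Y}(\alpha)+o(1))$, where $\mu_Y$ is the empirical spectral distribution of $Y^\top Y$. Differentiating the scalar factors in $T$ contributes only $O(m)$. Thus
$$
P\,\mathbb E\operatorname{tr}C_t\ge m^3\big(\mathbb E\,\mathcal E(\mu_Y)-o(1)\big).
$$
With probability tending to one, the singular values of $Y$ lie within $3\sqrt t$ of those of $W$. By continuity, there is $t_0>0$, depending only on $\mu$, $\gamma$ and the test functions, such that $\mathbb E\,\mathcal E(\mu_Y)\ge\mathcal E(\mu)/2-o(1)$ uniformly for $t\le t_0$. Now (C.2) gives $D(\mu)\ge\gamma t_0\mathcal E(\mu)/(4P)$. ∎

### C.3. A Moment Recursion

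Suppose that $D(\mu)=0$. Then $\mathcal E(\mu)\le0$ for all $r,R,R'$. Put $M_r=\int x^{r/2}d\mu$.

The divided differences of $\alpha$ are at most those of $x^{(r+1)/2}$, and
$$
\frac{\sigma^{r+1}-\tau^{r+1}}{\sigma^2-\tau^2}\le\sum_{l=0}^{r-1}\sigma^l\tau^{r-1-l}.
$$
Hence $\mathcal B_\mu(\alpha)\le\gamma^{-1}\sum_{l<r}M_lM_{r-1-l}$. Letting $R'\to\infty$ in $\mathcal E(\mu)\le0$ gives
$$
M_r\le A_R\sum_{l=0}^{r-1}M_lM_{r-1-l},\qquad A_R=\frac{\mathcal A_\mu(\beta)}{\gamma\mathcal B_\mu(\beta)}<\infty .
$$
By induction from $M_0=1$, the moment $M_r$ is at most $A_R^r$ times the $r$th Catalan number. So $M_r\le(4A_R)^r$, and $\sqrt x\le4A_R$ on the support of $\mu$. Finally, $A_R\to M_1$ as $R\to\infty$. ∎

## Appendix D. Proof of Theorem 4.4

We first build an eigenvalue law with limit $\mu$. We then express it as a mixture of eigenvalue laws of log-concave ensembles, and select one component. Let $p$ be the law of $\log x$ under $\mu$, and write $\langle u\rangle=\sqrt{1+u^2}$.

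### D.1. An Auxiliary Log-Gas

**Lemma D.1.** *There are $\epsilon_m\in(0,1]$ such that the density on $\mathbb R^m$ proportional to*
$$
\prod_{i<k}|e^{u_i}-e^{u_k}|\prod_i\exp\big(-(m-1)\Psi(u_i)-\epsilon_mm\langle u_i\rangle\big) \tag{D.1}
$$
*gives eigenvalues $e^{u_i}$ that converge to $\mu$ in the sense of (1).*

*Proof.* We compactify, as in Hardy (2012). The function
$$
\Psi(u)-\int\max(u,v)\,dp(v)=\int\log(1-e^{-|u-v|})\,dp(v)
$$
is Lipschitz and integrable, so it vanishes at $\pm\infty$. Hence $\Psi(u)-\frac12\log(1+e^{2u})$ extends continuously to $[-\infty,\infty]$.

Map this interval to a half circle by $u\mapsto\exp(2\mathrm i\arctan e^u)$. The kernel
$$
\mathsf k(u,v)=\log|e^u-e^v|-\Psi(u)-\Psi(v)+\int\Psi\,dp
$$
becomes the logarithm of the chordal distance, centered in each variable with respect to $p$. It is upper semicontinuous and bounded above. A nonzero compactly supported signed measure of total mass zero has strictly positive logarithmic energy (Saff & Totik, 1997, Lemma I.1.8). Thus $\iint\mathsf k\,d\nu\,d\nu\le0$ for probability measures $\nu$, with equality only at $\nu=p$.

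Put $H=\sum_{i<k}\mathsf k(u_i,u_k)$. If the empirical measures of a sequence of configurations converge to $\nu$, truncating $\mathsf k$ from below shows that
$$
\limsup H/m^2\le\tfrac12\iint\mathsf k\,d\nu\,d\nu .
$$
By compactness, $\sup H\le\eta_mm^2$ for some positive $\eta_m\to0$. Similarly, outside any weak neighborhood of $p$, we have $H\le-cm^2$ for some $c>0$ and all large $m$.

Choose $\epsilon_m\to0$ with $(\eta_m+1/m)/\epsilon_m\to0$. Let $R=m^{-1}\sum_i\langle u_i\rangle$ and $R_*=\int\langle u\rangle\,dp$. The density (D.1) equals $\mathcal Z^{-1}e^{H-\epsilon_mm^2R}$. Since $p$ has a bounded density, Jensen's inequality under $p^{\otimes m}$ gives
$$
\log\mathcal Z\ge-\epsilon_mm^2R_*-O(m).
$$
We also have $\int e^{-mR}du\le2^m$. The probability of leaving a weak neighborhood of $p$ is therefore at most $e^{-cm^2+o(m^2)}$. Finally,
$$
(\epsilon_mm^2-m)\,\mathbb ER\le\log\mathbb Ee^{(\epsilon_mm^2-m)R}\le\epsilon_mm^2R_*+\eta_mm^2+O(m).
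$$
So $\limsup\mathbb ER\le R_*$. Together with weak convergence, this gives uniform integrability of $u$. ∎

### D.2. A Uniform Hessian Bound

Put $K_1=K+2$, and for positive definite $A$ define
$$
\Phi(A)=\operatorname{tr}f(\log A),\qquad f(u)=(m-1)\big(\Psi(u)-u/2\big)+\epsilon_mm\langle u\rangle .
$$
Then $|f'|,|f''|\le mK_1$. Fix a $d\times m$ matrix $X_0$ with orthonormal columns, and let
$$
\Omega=\{X:\|X-X_0\|_{\rm op}\le1/2\}.
$$

**Lemma D.2.** *For every positive definite $B$, the function $\Phi_B(X)=\Phi(B^{1/2}X^\top XB^{1/2})$ has oscillation at most $3K_1m^2$ on $\Omega$. Its Hessian there has operator norm at most $296K_1m$.*

*Proof.* Put $P=X^\top X$ and $A=B^{1/2}PB^{1/2}$. Since $I/4\preceq P\preceq4I$, the ordered log-eigenvalues of $A$ lie within $\log4$ of those of $B$. This gives the oscillation bound.

A symmetric perturbation $H$ of $P$ changes $A$ by $A^{1/2}\tilde HA^{1/2}$, where $\tilde H$ is orthogonally conjugate to $P^{-1/2}HP^{-1/2}$. Let $g=f\circ\log$, and work in an eigenbasis of $A$, with eigenvalues $\lambda_i$. The first and second derivatives of $\Phi$ in this direction are
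$$
\sum_if'(\log\lambda_i)\tilde H_{ii}\qquad\text{and}\qquad\sum_{i,k}\lambda_i\lambda_k\frac{g'(\lambda_i)-g'(\lambda_k)}{\lambda_i-\lambda_k}\tilde H_{ik}^2 .
$$
By the mean value theorem in the variable $1/\lambda$, each coefficient in the second sum equals $\lambda^2g''(\lambda)=(f''-f')(\log\lambda)$ for some $\lambda$. The two derivatives are thus bounded in absolute value by $4mK_1\|H\|_*$ and $32mK_1\|H\|_F^2$, where $\|\cdot\|_*$ is the trace norm.

Along $X+\epsilon Z$, the matrix $P$ changes by $\epsilon(X^\top Z+Z^\top X)+\epsilon^2Z^\top Z$. The linear coefficient has Frobenius norm at most $3\|Z\|_F$. So the second derivative of $\Phi_B$ is at most $(32\cdot9+8)mK_1\|Z\|_F^2$ in absolute value. ∎

### D.3. Selecting a Component

Let $\Lambda=300K_1$, and let $w$ be the density of $X_0+\hat G/\sqrt\Lambda$ conditioned on $\Omega$. By Markov's inequality, the conditioning event has probability at least $1/2$.

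The measure $\vartheta(dB)=(\det B)^{-(m+1)/2}dB$ on positive definite matrices is invariant under congruences. Under $e^{-\Phi}\vartheta$, the log-eigenvalues have density proportional to (D.1). Draw $(X,B)$ from the law proportional to
$$
w(X)\,e^{-\Phi_B(X)}\,dX\,\vartheta(dB).
$$
The matrices $B^{1/2}PB^{1/2}$ and $P^{1/2}BP^{1/2}$ have the same eigenvalues. Invariance of $\vartheta$ therefore shows that this law is normalizable, and that the squared singular values of $XB^{1/2}$ follow the log-gas of Lemma D.1.

For each $m$, fix a value of $B$ at which the conditional expectation of the integral in (1) is no larger than its unconditional expectation. Let $X$ have the conditional density, proportional to $we^{-\Phi_B}$, and set $W=XB^{1/2}$. Then $W$ has spectrum $\mu$. Since $\Lambda d\ge296K_1m$ and $\Omega$ is convex, Lemma D.2 shows that $X$ is log-concave. Hence so is $W$.

The density of $X$ is at most $2(\Lambda d/2\pi)^{dm/2}e^{3K_1m^2}$, so
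$$
h(X)\ge h(\hat G)-\tfrac{dm}2\log(e\Lambda)-3K_1m^2-\log2 .
$$
Also $L(X)\le m\log(3/2)$ and $\mathbb EL(\hat G)=O(m)$. By Lemma A.3, $F(\hat G)=m^2(s(\gamma)+o(1))$. Hence
$$
F(W)=F(X)\ge-C(\gamma,K)m^2
$$
for large $m$. Equation (A.1) and Lemma B.1 complete the proof. ∎

## Appendix E. The HTMP Distribution

Put $c=\kappa/2$, $b=\kappa/(2\gamma)$ and $a=b-c$. Write $U(z)$ for the Tricomi function $U(c,1-a,z)$. After dilation by $b$, the HTMP density and its Stieltjes transform are (Ismail et al., 1988; HWM, Appendix E)
$$
\rho_c(x)=\frac{x^{a-1}e^{-x}}{Z(c)\,|U(-x)|^2},\qquad Z(c)=\Gamma(1+c)\Gamma(a+c),\qquad\int\frac{\rho_c(x)}{z+x}\,dx=-\frac{U'(z)}{cU(z)} .
$$
Values on the negative axis are limits from the upper half plane. Since $U(z)\sim z^{-c}$ at infinity, integration gives
$$
U(z)=\exp\Big(-c\int\log(z+x)\rho_c(x)\,dx\Big),\qquad\Psi(u)=-\frac1c\log|U(-e^u)|. \tag{E.1}
$$
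We also use the classical representation
$$
U(z)=\frac1{\Gamma(b)}\int_0^\infty(z+t)^{-c}t^{b-1}e^{-t}\,dt. \tag{E.2}
$$

### E.1. Regularity

**Lemma E.1.** *Each HTMP law and its reciprocal are $K$-regular for some $K$. For fixed $\gamma$, one value of $K$ works for all sufficiently small $\kappa$.*

*Proof.* For $z$ in the upper half plane, rotate the contour in (E.2) to $\arg t=\pi/4$, and then let $z\to-x$. On this ray, $|t-x|\ge\max(x,|t|)/\sqrt2$. Let $I(x)$ be the integral of the modulus of the integrand, including the factor $1/\Gamma(b)$.

Since $|x/(t-x)|\le\sqrt2$, the first two $u$-derivatives of $U(-e^u)$ have modulus at most $4c(1+c)I(e^u)$. By (E.1),
$$
|\Psi'|,|\Psi''|\le4(1+c)M+16c(1+c)^2M^2,\qquad M=\sup_{x>0}\frac{I(x)}{|U(-x)|}.
$$
The smooth function $U(-x)$ has no zero at $x>0$, since $\rho_c$ is integrable. By dominated convergence, $I(x)$ and $|U(-x)|$ have finite positive limits at zero. After multiplication by $x^c$, they also have finite positive limits at infinity. Hence $M<\infty$. The same limits show that $x\rho_c(x)$ is bounded and that $\log x$ is integrable.

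For uniformity, suppose $c\le1/2$ and $b\le1$. Split $I=I_0+I_1$ according to $|t|\le1$ or $|t|>1$. On the first part, the phase of the integrand ranges over an interval of length at most $3\pi/8+1/\sqrt2<2$. Thus $|U(-x)|\ge I_0/2-I_1$. Moreover,
$$
\Gamma(b)I_0\ge\frac{(1+x)^{-c}}{eb},\qquad\Gamma(b)I_1\le C(1+x)^{-c},
$$
with $C$ absolute. So $M\le3$ when $b$ is small enough.

Dilation does not affect regularity. Inversion replaces $\Psi(u)$ by $u+\Psi(-u)$ plus a constant, which increases $K$ by at most one. ∎

### E.2. The Spread

**Lemma E.2.**
$$
\mathcal S(\mathbf{HTMP}_{\gamma,\kappa})=\frac12\int_0^1\big[u\,\psi(1+cu)-(1-u)\,\psi(a+cu)\big]du. \tag{E.3}
$$

*Proof.* By (E.2), $U(0)=\Gamma(a)/\Gamma(a+c)$. So (E.1) gives
$$
\int\log x\,\rho_c(x)\,dx=\int_0^1\psi(a+cu)\,du.
$$
Now hold $a$ fixed and vary $c$. Put $Q(\nu)=\iint\log|x-x'|\,d\nu\,d\nu$ and
$$
\mathcal F_c(\nu)=h(\nu)+\int\big((a-1)\log x-x\big)d\nu+cQ(\nu).
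$$
By (E.1), $\rho_c(x)=x^{a-1}e^{-x+2c\Psi(\log x)}/Z(c)$. Therefore
$$
\phi(c):=\mathcal F_c(\rho_c)=\log Z(c)-cQ(\rho_c).
$$
For $\nu=\rho_{c'}$, the same identity gives
$$
\mathcal F_c(\nu)=\phi(c)-d_{\rm KL}(\nu\Vert\rho_c)+cQ(\nu-\rho_c)\le\phi(c),
$$
where $Q(\nu-\rho_c)\le0$ by the energy inequality used in Lemma D.1.

It follows that $\phi(c)\ge\phi(c')+(c-c')Q(\rho_{c'})$. Hence $\phi$ is convex with $\phi'(c)=Q(\rho_c)$ almost everywhere, and so $(c\phi)'=\log Z$. Near $c=0$, the function $\phi$ is bounded below by convexity. It is bounded above by $\log\int x^{a-1}e^{-x}(1+x)^{2c}dx$, because $|x-x'|\le(1+x)(1+x')$. Consequently $\phi(c)=\int_0^1\log Z(cu)\,du$, and
$$
Q(\rho_c)=\frac{\log Z(c)-\phi(c)}c=\int_0^1u\big[\psi(1+cu)+\psi(a+cu)\big]du .
$$
The result follows from $2\mathcal S=Q(\rho_c)-\int\log x\,\rho_c(x)\,dx$. ∎

### E.3. Proof of Theorem 5.1

Both laws have unbounded support, so Theorem 4.3 gives $D(\mu)>0$. Lemma E.1 and Theorem 4.4 give $D(\mu)<\infty$. This proves (a).

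Since $a+cu=c(\gamma^{-1}-1+u)$,
$$
\int_0^1\frac{1-u}{a+cu}\,du=\frac{c_\gamma}c .
$$
As $x\to0$, we have $\psi(x)=-1/x+O(1)$ and $\psi(1+x)=O(1)$. Thus (E.3) gives $\mathcal S(\mu)=c_\gamma/\kappa+O(1)$. Part (b) now follows from Corollary 4.2, Theorem 4.4 and the uniformity in Lemma E.1. Part (d) follows from (2) with $y=1$.

For (c), note that
$$
s(\gamma)=\frac12\int_0^1\big[u\log(cu)-(1-u)\log(a+cu)\big]du .
$$
The inequalities $\psi(1+x)\ge\log x$ and $\psi(x)\le\log x-1/(2x)$ hold for all $x>0$. They give
$$
\mathcal S(\mu)-s(\gamma)\ge\frac{c_\gamma}{4c}=\frac{c_\gamma}{2\kappa}.
$$
The Gaussian bound in Corollary 4.2 completes the proof. ∎
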